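# A Sharp Contamination Threshold for Oracle Biclustering of Panel Data with Median-Zero Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study panel regressions whose coefficients are constant on unknown blocks of individual–period cells. Cui and Li showed that the oracle M-estimator is one of the local minimizers of a concave fused criterion. We construct explicit estimators that equal the oracle with probability at least $1-1/(NT)$, even when a fraction $\eta$ of the responses and covariates is replaced by arbitrary values. The clean cells are assumed independent with conditionally median-zero errors, and a bound on $\eta$ must be supplied. No moments are required. Let $\tau$ be a sign-based index of separation between blocks. If regimes are long and switches are well spaced and shared by enough individuals, exact recovery holds for $\eta<\tau/(2+\tau)$ under randomly placed outliers. It holds for $\eta<\tau/4$ when an adversary places them within local budgets. Logarithmic regime lengths and cohort sizes suffice, and the running time is polynomial for a fixed number of regressors. A second algorithm reaches $\tau/(2+\tau)$ without using the time order, provided that individuals and periods fall into large classes. Over these model classes, neither threshold can be improved by any estimator.

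**Keywords:** heterogeneous panel data; block structure; oracle property; contamination; regression depth

**MSC:** 62F35; 62H30; 62J05

## 1. Introduction

Regression coefficients in a panel often differ between individuals and change over time. A block structure describes both effects: the individual–period cells are divided into blocks, and each block has its own coefficient vector. If the blocks were known, one would fit each separately. An estimator has the oracle property if it reproduces this fit without being told the blocks.

One line of work obtains this property through concave fused penalties. Ma and Huang [1] introduce them for subgroup analysis, and Wang et al. [2] apply them in both directions of a panel. Cui and Li [3] pass to general blocks and to M-estimation. Their main result, Theorem 3, states that the oracle estimator is a local minimizer of the penalized criterion with probability tending to one, for independent and identically distributed errors with a sub-Gaussian score. A second line estimates groups and breaks by least squares. Okui and Wang [4] treat group-specific breaks, while Lumsdaine et al. [5] and Wang et al. [6] allow the groups to change at a common break. Zhang et al. [7] and Xiao et al. [8] allow heavy-tailed errors when the heterogeneity is across individuals only.

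Two difficulties remain. First, a theorem about some local minimizer does not say how to find it. Stokell et al. [9] observe that such theorems can hold at signal levels where no estimator recovers the structure. Second, heavy-tailed errors are a limited model of outliers. Real outliers may affect the covariates, and they may be arranged so as to hide a block or to create one. For a single sequence of means, Li and Yu [10] determine the effect of such contamination on change point detection up to constant factors, and Tang et al. [11] study the online problem. We know of no published result on the exact recovery of regression blocks under contamination.

In this paper, we strengthen the oracle property of [3] in both respects. We assume independent cells and conditionally median-zero errors, and we prove the following.

1. If regimes are long and switches are well spaced and shared by enough individuals, an explicit estimator equals the oracle at every contamination level below a threshold $\eta^*$ (Theorem 1). Its only tuning parameter is the contamination bound. The numbers of blocks, groups and breaks are unknown and may diverge.
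2. Under randomly placed outliers, the same threshold is reached when the time order carries no information, provided that individuals and periods form large classes (Theorem 2).
3. The threshold is exact. Above it, every two-block panel whose cells are identically distributed within blocks can be confused with a homogeneous panel (Theorem 3).
4. For intercept-only models with $\tau\le1/2$, the regime lengths and cohort sizes in Theorem 1 have the optimal order, including their growth as $\eta$ approaches $\eta^*$. This holds whenever the panel has room for polynomially many cohorts (Theorem 4).

Our structural conditions do not appear in [3]. Theorem 4 shows that some such restriction is unavoidable once the estimator has to be determined by the data.

Several tools are borrowed. Our statistic is a form of the regression depth of Rousseeuw and Hubert [12], which Gao [13] analyzes under contamination. Segmentation by multiscale constraints follows Frick et al. [14] and, for residual signs, Fryzlewicz [15]. Bai [16] shows that a cross-section can date a break exactly. Our second algorithm uses the exhaustive sampling of Arora et al. [17] and a refinement step of the kind used for block models [18]. The lower bounds use the overlap argument of Chen et al. [19]. What is new is the exact threshold for block recovery and the procedures that reach it.

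## 2. Materials and Methods

### 2.1. Model Setting

The clean data satisfy

$$
y^\circ_{it}=z_{it}^{\circ\top}\beta^0_{it}+\epsilon_{it},\qquad i=1,\dots,N;\quad t=1,\dots,T, \tag{1}
$$

where $z^\circ_{it}\in\mathbb R^P$ has first coordinate 1 and may be fixed or random. The cells $(i,t)$ are partitioned into blocks $\mathscr B=\{\mathscr B_1,\dots,\mathscr B_{L^0}\}$, and $\beta^0_{it}=\alpha^0_l$ on $\mathscr B_l$. The vectors $\alpha_l^0$ are distinct, and $b$ is the smallest distance between two of them. We write

$$
\Lambda=P\log(4NT+1).
$$

We use the following terms.

- A set of cells is *pure* if it lies in one block.
- A *run* is a pure set $\{i\}\times J$, where $J$ is an interval of dates. A *spell* is a maximal run.
- Individual $i$ makes a *switch* of type $(l,l')$ at date $d$ if $(i,d)\in\mathscr B_l$, $(i,d+1)\in\mathscr B_{l'}$ and $l\ne l'$.
- A *cohort* consists of all switches with a given type and date. If $I$ is its set of individuals, each pure set $I\times\{t\}$ is a *section*.

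Let $\mathcal S$ be the family of all runs, sections and blocks. Then $|\mathcal S|\le 3NT^2$.

The observation $(z_{it},y_{it})$ equals the clean one outside a set $O$ of cells. On $O$, it is chosen by an adversary who knows the model and all clean data. For $0\le\eta<1/2$, we consider two mechanisms.

**(R)** Each cell belongs to $O$ with probability $\eta$, independently of the other cells and of the clean data.

**(W)** The adversary also chooses $O$, subject to $|O\cap S|\le\eta|S|+2\sqrt{\Lambda|S|}$ for all $S\in\mathcal S$.

Mechanism (R) contains Huber's model [20]. The adversary may leave cells unchanged, so $\eta$ is only an upper bound and clean data are always covered.

### 2.2. Proposed Estimator

Let $\rho$ be a convex loss with its unique minimum $\rho(0)=0$. The oracle estimator $\widetilde\beta$ takes on $\mathscr B_l$ the value

$$
\widetilde\alpha_l\in\arg\min_\alpha\sum_{(i,t)\in\mathscr B_l}\rho(y_{it}-z_{it}^\top\alpha), \tag{2}
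$$

with a fixed rule for ties. We estimate a partition $\widehat{\mathscr B}$ and define $\widehat\beta$ by applying (2) to its blocks.

Global minimization of the criterion in [3] would not serve our purpose. Fix its tuning parameters, and let $\bar p$ bound its two penalty functions. At a global minimizer, every residual $r$ satisfies $\rho(r)\le(N+T)\bar p$, since otherwise changing the intercept of that cell would lower the criterion. Two outliers in one block, with equal covariates and sufficiently distant responses, therefore force the block to split.

We base fusion on residual signs instead. With $\operatorname{sgn}(0)=0$, define for a nonempty set $S$ of cells

$$
D_S(\alpha)=\max_{v\in\mathbb R^P}\frac1{|S|}\sum_{(i,t)\in S}\operatorname{sgn}(y_{it}-z_{it}^\top\alpha)\operatorname{sgn}(z_{it}^\top v). \tag{3}
$$

Put $\bar\eta=\eta$ under (R) and $\bar\eta=2\eta$ under (W). Let

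$$
\mathcal C(S)=\{\alpha:D_S(\alpha)\le\bar\eta+\zeta(|S|)\},\qquad \zeta(n)=10\sqrt{\Lambda/n}. \tag{4}
$$

Two sets $S$ and $S'$ *fuse* if $\mathcal C(S)\cap\mathcal C(S')\neq\emptyset$.

The statistic (3) depends on $\alpha$ and $v$ only through sign vectors. These correspond to the faces of hyperplane arrangements in $\mathbb R^P$, which can be listed in polynomial time for fixed $P$ [21]. Hence fusion can be decided in polynomially many arithmetic operations for fixed $P$.

### 2.3. Proposed Algorithms

Intervals below consist of integers. If a step of either algorithm cannot be carried out, the algorithm returns a single block.

**Algorithm 1.** For individual $i$, call an interval *flat* if $\{i\}\times J$ and $\{i\}\times J'$ fuse for all its nonempty subintervals $J,J'$.

1. *Segment each individual.* Starting from $u_0=0$, let $u_k$ be the largest $u$ for which $(u_{k-1},u]$ is flat, until $u_K=T$. Do the same backwards from $T$ to obtain $T=v_K>\dots>v_0=0$. The $k$th *core* is $\{i\}\times(u_{k-1},v_k]$. For $1\le k<K$, the $k$th *bracket* is $[v_k,u_k]$.

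2. *Label the cores.* Join any two cores that fuse, and give each connected component a label. A bracket has type $(l,l')$ if the cores before and after it have labels $l$ and $l'$. Fix one reference core for each label.

3. *Form cohorts.* Join brackets that have the same type and intersect. For each connected component, let $I$ be its set of individuals and $[v,u]$ the intersection of its brackets.

4. *Date the cohorts.* For a component of type $(l,l')$, call $s\in[v,u]$ *admissible* if both conditions below hold:
   - $I\times\{t\}$ fuses with the reference core of $l$ for all $v<t\le s$;
   - $I\times\{t\}$ fuses with the reference core of $l'$ for all $s<t\le u$.

   A date is *anchored* if it is the only admissible date of some component. Give each component its smallest date that is both admissible and anchored.

The labels and dates determine $\widehat{\mathscr B}$. The algorithm makes polynomially many fusion tests.

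**Algorithm 2.** This algorithm ignores the time order. Besides $\eta$, it takes two inputs $\kappa,\Delta\in(0,1]$. It decides fusion with the threshold in (4) replaced by $\eta+\Delta/2$. Put

$$
n_0=\lceil1600\Lambda/\Delta^2\rceil,\qquad s_0=\lceil2n_0/\kappa\rceil,\qquad\theta=\kappa^3\Delta/32.
$$

1. *List candidates.* Draw $s_0$ individuals uniformly without replacement. For each partition of this sample into at most $1/\kappa$ parts, join dates $t,t'$ if $A\times\{t\}$ and $A\times\{t'\}$ fuse for every part $A$. List the resulting partition of the dates into connected components if each component has at least $\kappa T$ elements. Build a list of partitions of the individuals in the symmetric way.

2. *Select a pair.* Choose one partition from each list that passes the following test. For each class $G$ of the chosen partition of individuals and each class $H$ of the chosen partition of dates, any two rectangles
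$$
(G\cap G')\times(H\cap H'),\qquad |G\cap G'|\ge\theta N,\quad |H\cap H'|\ge\theta T,
$$
must fuse. Here $G'$ and $H'$ range over the classes of all listed partitions.

3. *Merge classes.* Merge $G_1,G_2$ if $G_1\times H$ and $G_2\times H$ fuse for every selected class $H$. Merge the selected date classes in the symmetric way, using the unmerged classes $G$.

4. *Reclassify.* Group individuals $i,j$ together if $\{i\}\times\widehat J$ and $\{j\}\times\widehat J$ fuse for every merged date class $\widehat J$. Group the dates in the symmetric way. Finally, join the products of these groups that fuse, to obtain $\widehat{\mathscr B}$.

Each list has at most $\kappa^{-s_0}$ members. The running time is therefore polynomial in $NT$ for fixed $P$, $\kappa$ and $\Delta$.

### 2.4. Theoretical Properties

We use (B1) throughout, together with either (B2) or (B3).

**(B1).** The pairs $(z^\circ_{it},\epsilon_{it})$ are independent across cells, and $\mathrm E[\operatorname{sgn}(\epsilon_{it})\mid z^\circ_{it}]=0$.

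**(B2).** There are integers $h\ge3$ and $m\ge1$ such that:

- (i) every spell has length at least $h$;
- (ii) two switches of the same type occur on the same date or at least $h$ dates apart;
- (iii) every cohort with fewer than $m$ members shares its date $d$ with a cohort of at least $m$ members, and no switch occurs at a date $d'$ with $0<|d'-d|<h$.

**(B3).** Call two individuals equivalent if they are in the same block at every date. Call two dates equivalent if each individual is in the same block at both. Every class of individuals has at least $\kappa N$ members, and every class of dates has at least $\kappa T$ members.

**Remark 1.** *Assumption (B1) permits heteroskedasticity, asymmetry and arbitrary tails. Errors that are i.i.d., continuous and independent of the covariates satisfy it once their median is moved into the intercept. This shift changes neither the blocks nor the oracle estimator. Assumption (B2) covers group-specific breaks, regrouping at common breaks and staggered adoption, subject to its length and size requirements. It allows blocks to recur, and large cohorts of different types may switch on adjacent dates. Assumption (B3) allows spells of length one.*

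We measure separation by the imbalance of the clean residual signs:

$$
\psi_{it}(\alpha)=\mathrm E\Big|\mathrm E\big[\operatorname{sgn}(y^\circ_{it}-z_{it}^{\circ\top}\alpha)\mid z^\circ_{it}\big]\Big|,\qquad
\psi_S(\alpha)=\frac1{|S|}\sum_{(i,t)\in S}\psi_{it}(\alpha).
$$

For $0<\tau\le1$, a family of pure sets is *$\tau$-separated* if any two members $S,S'$ in different blocks satisfy

$$
\max\{\psi_S(\alpha),\psi_{S'}(\alpha)\}\ge\tau\qquad\text{for all }\alpha\in\mathbb R^P. \tag{5}
$$

Section 3 relates $\tau$ to the gap $b$. The margin and the threshold are defined as follows.

| Mechanism | Margin $\Delta(\tau)$ | Threshold $\eta^*(\tau)$ |
|---|---|---|
| (R) | $(1-\eta)\tau-2\eta$ | $\tau/(2+\tau)$ |
| (W) | $\tau-4\eta$ | $\tau/4$ |

Thus $\Delta(\tau)>0$ exactly when $\eta<\eta^*(\tau)$.

Under (B2), put $w=\lfloor h/3\rfloor$. The *probes* are the runs of length at least $w$, together with the sections $I\times\{d\}$ and $I\times\{d+1\}$ of each cohort with date $d$ and $|I|\ge m$.

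**Theorem 1.** *Assume (B1), (B2) and either (R) or (W). Suppose that the probes are $\tau$-separated, $\eta<\eta^*(\tau)$, and*

$$
\min(w,m)>\frac{400\,\Lambda}{\Delta(\tau)^2}. \tag{6}
$$

*Then Algorithm 1 satisfies, for every adversary and every loss $\rho$,*

$$
\mathbb P\big(\widehat{\mathscr B}=\mathscr B\ \text{ and }\ \widehat\beta=\widetilde\beta\big)\ge1-\frac1{NT}. \tag{7}
$$

Algorithm 1 does not use $h$, $m$, $\tau$ or $L^0$. By (7), any limit law of the oracle as $NT\to\infty$ is also a limit law of $\widehat\beta$. In particular, guarding against contamination costs no asymptotic efficiency on clean data. When outliers are present, the oracle fit (2) may itself be biased. The sets (4) then give a guarantee for the coefficients.

**Corollary 1.** *Under the conditions of Theorem 1, the following holds with probability at least $1-1/(NT)$. We have $\widehat{\mathscr B}=\mathscr B$, each set $\mathcal C(\mathscr B_l)$ contains $\alpha^0_l$, and each $\alpha\in\mathcal C(\mathscr B_l)$ satisfies*

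$$
\psi_{\mathscr B_l}(\alpha)\le4\eta+40\sqrt{\Lambda/|\mathscr B_l|}.
$$

The next result removes the need for long spells.

**Theorem 2.** *Assume (B1), (B3) and (R). Let $\eta<\eta^*(\tau)$, and run Algorithm 2 with $\kappa$ and $\Delta=\Delta(\tau)$. Suppose that the pure product sets with at least $n_0$ cells are $\tau$-separated. There is a constant $C$, depending only on $\kappa$ and $\Delta$, such that (7) holds whenever $\min(N,T)\ge C\Lambda$.*

We now show that $\eta^*$ cannot be raised. Suppose that there are two blocks and that the clean cells are identically distributed within each. Write $\psi_1,\psi_2$ for the corresponding functions $\psi_{it}$, and set

$$
\tau^*=\inf_\alpha\max\{\psi_1(\alpha),\psi_2(\alpha)\}.
$$

Every family of pure sets then satisfies (5) with $\tau=\tau^*$.

**Theorem 3.** *Take any such two-block model satisfying (B1), and let $\eta>\eta^*(\tau^*)$ under (R) or (W). There are a one-block model satisfying (B1) and an adversary for each of the two models with the following property. For every estimator of the partition, its two error probabilities sum to at least $1-2/(NT)$.*

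*If $P=1$ and the errors are i.i.d. with a symmetric unimodal density, the one-block model can be chosen to have i.i.d. symmetric errors.*

**Remark 2.** *A one-block model satisfies (B2) for all $3\le h\le T$ and all $m$. It also satisfies (B3), and (5) holds vacuously. Hence it belongs to the classes covered by Theorems 1 and 2, and the thresholds in those theorems are exact. Theorem 3 applies to every dimension, covariate law and median-zero error law, whatever the shapes of the two blocks.*

The last theorem concerns condition (6).

**Theorem 4.** *Let $P=1$, $h\ge3$, $m\ge1$ and $M=\lfloor N/(2m+1)\rfloor\lfloor T/(3h)\rfloor\ge1$. In each case below, every estimator of the partition has worst-case error probability at least*

$$
\frac12-\frac1{4M^{1/4}}-\frac1{NT}.
$$

*(a) The models satisfy (B1) and (B2), have $\tau$-separated probes, and are contaminated by (R) or (W). Here $\tau\le1/2$, $\eta<\eta^*(\tau)$ and $\min(h,m)\Delta(\tau)^2\le\frac14\log M$.*

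*(b) The models satisfy (B2), are uncontaminated, and have i.i.d. $N(0,1)$ errors and gap $b$. Here $\min(h,m)\,b^2\le\frac12\log M$.*

**Remark 3.** *If $M\ge(NT)^c$ for a constant $c>0$, part (a) matches (6) up to a constant factor. For part (b), take $N=T$ and $M=4$, with $h$ and $m$ of order $N$. Consistent recovery is then impossible when $b$ is a small multiple of $(NT)^{-1/4}$. The separation assumption (A5) of [3] admits this gap, so no theorem about a data-determined estimator can cover its whole range.*

## 3. Examples

The following calculations are analytic.

**Example 1.** Let $P=1$, and let the errors be i.i.d. with a continuous symmetric distribution function $F$. On block $l$, we have $\psi_{it}(\alpha)=2F(|\alpha-\alpha^0_l|)-1$. Therefore $\tau=2F(b/2)-1$, and under (R),

$$
\eta^*=\frac{2F(b/2)-1}{2F(b/2)+1}.
$$

For standard Cauchy errors and $b=2$, the thresholds are $1/5$ under (R) and $1/8$ under (W). As $b\to\infty$, they tend to $1/3$ and $1/4$.

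**Example 2.** Consider the regression design of the first experiment in [3], with standard normal errors. Here $z^\circ=(1,x)^\top$ with $x\sim N(0,4)$, and the block coefficients are $(2,3)$ and $(2,5)$. At a displacement $(\delta_0,\delta_1)$ from a block coefficient,

$$
\psi=\mathbb P(|\epsilon|<|\delta_0+\delta_1x|).
$$

Since $x$ is symmetric and unimodal, this is smallest at $\delta_0=0$, where it increases with $|\delta_1|$. Every $\alpha$ has $|\delta_1|\ge1$ for one of the blocks, and the midpoint attains equality for both. Thus

$$
\tau^*=\mathbb P(|\epsilon|<|x|)=\frac2\pi\arctan2\approx0.705.
$$

The thresholds are about $26.1\%$ under (R) and $17.6\%$ under (W).

**Example 3.** Let the design be fixed, with $\|z^\circ_{it}\|\le M_0$. Suppose that $|S|^{-1}\sum_Sz^\circ_{it}z_{it}^{\circ\top}\succeq C_1I$ for each probe and each block $S$. Suppose also that the errors satisfy (B1) and have densities at least $f_0$ on $[-r,r]$. Put $c_0=2f_0C_1/M_0$ and $r_0=r/M_0$.

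For such a set $S\subset\mathscr B_l$ and $0<\|\delta\|\le r_0$,

$$
\psi_S(\alpha^0_l+\delta)\ge\frac{2f_0}{|S|}\sum_S|z_{it}^{\circ\top}\delta|\ge\frac{2f_0}{M_0\|\delta\|\,|S|}\sum_S(z_{it}^{\circ\top}\delta)^2\ge c_0\|\delta\|.
$$

The function $\psi_S$ is nondecreasing along rays from $\alpha^0_l$, so (5) holds with $\tau=c_0\min(b/2,r_0)$. Under (B2), Theorem 1 applies as soon as

$$
c_0\min(b/2,r_0)>4\eta+40\sqrt{\Lambda/\min(w,m)}.
$$

Corollary 1 then bounds the error of every point of $\mathcal C(\mathscr B_l)$ by $c_0^{-1}\big(4\eta+40\sqrt{\Lambda/|\mathscr B_l|}\big)$.

## 4. Discussion

For the two classes of block structures studied here, the oracle M-estimator can be computed from contaminated data. The separation index determines exactly how much contamination can be tolerated, and one sign-based fusion test reaches that limit in both classes.

Several questions remain open. The running times are exponential in $P$, and the exponent for Algorithm 2 also depends on $\kappa$ and $\Delta$. Our numerical constants are conservative, and we have not studied practical calibration. The factor $P$ in (6) is not shown to be optimal. Sharpness refers to an unknown error distribution, and knowledge of that distribution may permit a larger threshold. Finally, we do not treat serial dependence or fixed effects, which the least squares methods of [4–6] accommodate.

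## Appendix A

We first prove a deviation bound, and then Theorems 1–4.

### Appendix A.1. A Deviation Bound

Call a pure set $S\subset\mathscr B_l$ *$\xi$-regular* if

$$
D_S(\alpha^0_l)\le\bar\eta+\xi\qquad\text{and}\qquad D_S(\alpha)\ge\bar\eta+\Delta(\psi_S(\alpha))-\xi\quad\text{for all }\alpha. \tag{A1}
$$

**Lemma A1.** *Assume (B1). Let $S$ be a fixed pure set of $n$ cells, let $x>0$, and put $\xi=(2\sqrt{2\Lambda}+\sqrt{2x})/\sqrt n$. With probability at least $1-2e^{-x}$:*

- *under (R), $S$ is $\xi$-regular;*
- *under (W), $S$ is $(\xi+4\sqrt{\Lambda/n})$-regular, provided that $S\in\mathcal S$.*

**Proof.** We use two standard facts.

First, let $X_1,\dots,X_n$ be independent. Let $\mathcal G$ be a class of $[-1,1]$-valued functions that produces at most $V$ value vectors on any $n$ points. Then, with probability at least $1-e^{-x}$,

$$
\sup_{g\in\mathcal G}\frac1n\sum_{j=1}^n\big(g(X_j)-\mathrm Eg(X_j)\big)\le2\sqrt{\frac{2\log V}n}+\sqrt{\frac{2x}n}. \tag{A2}
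$$

Indeed, symmetrization and the finite-class Rademacher bound show that the expected supremum is at most the first term. The bounded differences inequality gives the second term. See Section 3 of [22]. None of these steps needs identical distributions.

Second, $k$ affine functions on $\mathbb R^P$ produce at most $(2k+1)^P$ sign vectors in $\{-1,0,1\}^k$. This follows by induction from the recursion $f(k,P)\le f(k-1,P)+2f(k-1,P-1)$ for the maximal number of sign vectors.

Now let $S\subset\mathscr B_l$, and define functions of a clean cell by

$$
a_v=\operatorname{sgn}(\epsilon)\operatorname{sgn}(z^{\circ\top}v),\qquad
g_\delta=\operatorname{sgn}(\epsilon+z^{\circ\top}\delta)\operatorname{sgn}(z^{\circ\top}\delta).
$$

By (B1), $\mathrm Ea_v=0$. The map $u\mapsto\mathrm E[\operatorname{sgn}(\epsilon+u)\mid z^\circ]$ is nondecreasing and vanishes at zero. Hence $\mathrm Eg_\delta=\psi_{it}(\alpha^0_l-\delta)$ in cell $(i,t)$.

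Under (R), let $o$ be the indicator that the cell belongs to $O$. Each summand of (3) lies in $[-1,1]$. Whatever the adversary does,

$$
D_S(\alpha^0_l)\le\sup_v\frac1n\sum_S\big[(1-o)a_v+o\big],\qquad
D_S(\alpha^0_l-\delta)\ge\frac1n\sum_S\big[(1-o)g_\delta-o\big],
$$

where the second bound takes $v=\delta$. The two averages have expectations $\eta$ and

$$
(1-\eta)\psi_S(\alpha^0_l-\delta)-\eta=\eta+\Delta(\psi_S(\alpha^0_l-\delta)).
$$

Apply (A2) to the classes $\{(1-o)a_v+o\}$ and $\{o-(1-o)g_\delta\}$. Both have $V\le(4n+1)^P\le e^\Lambda$, and (A1) follows.

Under (W), the same argument with $o=0$ applies to the statistic computed from the clean data. That statistic is at most $\xi$ at $\alpha_l^0$, and at least $\psi_S(\alpha)-\xi$ at every $\alpha$. Contamination changes it by at most $2|O\cap S|/n\le2\eta+4\sqrt{\Lambda/n}$. Since $\psi-2\eta=\bar\eta+\Delta(\psi)$, the claim follows. ∎

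### Appendix A.2. Proofs of Theorem 1 and Corollary 1

Take $x=4\log(4NT+1)$ in Lemma A1, so that $\xi\le6\sqrt{\Lambda/n}$. By a union bound, every $S\in\mathcal S$ is $\zeta(|S|)$-regular, except on an event of probability at most

$$
6NT^2(4NT+1)^{-4}\le1/(NT).
$$

We work outside this event. For $S\in\mathcal S$ with $S\subset\mathscr B_l$, (A1) gives

$$
\alpha^0_l\in\mathcal C(S),\qquad\text{and}\qquad\Delta(\psi_S(\alpha))\le2\zeta(|S|)\quad\text{for all }\alpha\in\mathcal C(S). \tag{A3}
$$

If $S$ is a probe, then $2\zeta(|S|)<\Delta(\tau)$ by (6). Since $\Delta(\cdot)$ is increasing, $\psi_S<\tau$ on $\mathcal C(S)$. Together with (5), this proves two facts.

- **(F1)** Members of $\mathcal S$ in the same block fuse.
- **(F2)** Probes in different blocks do not fuse.

We now follow the steps of Algorithm 1.

*Step 1.* Fix an individual whose spells end at $d_1<\dots<d_K=T$, and put $d_0=0$. We claim that

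$$
d_k\le u_k<d_k+w\quad(0\le k<K),\qquad u_K=T.
$$

The claim holds for $k=0$. Suppose that it holds for $k-1$. Then $(u_{k-1},d_k]$ lies in one spell and is flat by (F1), so $u_k\ge d_k$. This settles the case $k=K$.

If $k<K$ and $u_k\ge d_k+w$, then $(u_{k-1},u_k]$ contains both $(d_k-w,d_k]$ and $(d_k,d_k+w]$, because $h\ge3w$. These intervals give probes in different blocks, which contradicts flatness by (F2). The claim follows.

By symmetry, the backward pass also has $K$ pieces, and $d_k-w<v_k\le d_k$. Thus the $k$th core lies in the $k$th spell and has length at least $h-2w\ge w$. Also,

$$
d_k\in[v_k,u_k]\subset(d_k-w,d_k+w). \tag{A4}
$$

*Step 2.* Every core is a probe. By (F1) and (F2), two cores fuse exactly when they lie in the same block. The labels and types are therefore correct up to renaming.

*Step 3.* Brackets of switches with the same date intersect, by (A4). Switches of the same type with different dates are at least $h$ apart, so their brackets are disjoint. The components are therefore exactly the cohorts.

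*Step 4.* Consider a cohort of type $(l,l')$ and date $d$. By (A4) and (B2)(i), the set $I\times\{t\}$ lies in $\mathscr B_l$ for $v<t\le d$, and in $\mathscr B_{l'}$ for $d<t\le u$. Hence $d$ is admissible by (F1). In particular, every anchored date is a true switch date.

Suppose that $|I|\ge m$. An admissible $s>d$ would make $I\times\{d+1\}$ fuse with a core in $\mathscr B_l$. An admissible $s<d$ would make $I\times\{d\}$ fuse with a core in $\mathscr B_{l'}$. Both are excluded by (F2). Thus $d$ is the only admissible date, and it is anchored.

Suppose that $|I|<m$. By (B2)(iii), $d$ is the date of a large cohort and is therefore anchored. By (B2)(iii) and (A4), no other switch date lies in $[v,u]$. The algorithm again selects $d$.

All labels and dates are correct. Hence $\widehat{\mathscr B}=\mathscr B$, and so $\widehat\beta=\widetilde\beta$. This proves Theorem 1.

For Corollary 1, apply (A3) to $S=\mathscr B_l$. Under either mechanism, $\Delta(\psi)\le2\zeta$ implies $\psi\le4\eta+4\zeta$, because $\eta<1/2$. ∎

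### Appendix A.3. Proof of Theorem 2

The letters $R$ and $J$ denote true classes of individuals and dates from (B3). There are at most $1/\kappa$ classes of each kind, and every product $R\times J$ is pure. Take $C$ large enough that

$$
\min(N,T)\ge s_0\qquad\text{and}\qquad\theta^2NT\ge n_0.
$$

*The good event.* Let $A_0$ and $E_0$ be the sampled individuals and dates. Each intersection $A_0\cap R$ and $E_0\cap J$ has expected size at least $2n_0$. The Chernoff bound remains valid for sampling without replacement [23]. Hence all these intersections have at least $n_0$ elements, except with probability at most $(N+T)e^{-n_0/4}$.

Condition on such samples, and consider the sets

$$
(A_0\cap R)\times\{t\},\qquad\{i\}\times(E_0\cap J),\qquad R\times\{t\},\qquad\{i\}\times J.
$$

There are at most $4NT$ of them, and each has at least $n_0$ cells. Apply Lemma A1 with $x=4\log(4NT+1)$. All these sets are $\Delta/4$-regular, except with probability at most $8NT(4NT+1)^{-4}$.

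Next consider the pure product sets with sides at least $\theta N$ and $\theta T$. There are at most $2^{N+T}$ of them. With $x=N+T+4\log(4NT+1)$, Lemma A1 gives

$$
\xi\le\frac{6\sqrt\Lambda}{\theta\sqrt{NT}}+\frac2{\theta\sqrt{\min(N,T)}}\le\frac\Delta4
$$

for large $C$. All these sets are $\Delta/4$-regular, except with probability at most $2(4NT+1)^{-4}$.

The three failure probabilities sum to less than $1/(NT)$. We work outside these events and call the sets in the two families *good*.

*Stability of fusion.* Say that $\widehat S$ is *near* $S$ if

$$
|\widehat S\triangle S|\le\frac{\Delta}{16}\max(|\widehat S|,|S|).
$$

The uniform distributions on the two sets are then within $\Delta/16$ in total variation. Hence $|D_{\widehat S}(\alpha)-D_S(\alpha)|\le\Delta/8$ for all $\alpha$. If $S\subset\mathscr B_l$ is good, (A1) gives

$$
D_{\widehat S}(\alpha^0_l)\le\eta+\tfrac38\Delta,\qquad D_{\widehat S}(\alpha)\ge\eta+\tfrac58\Delta\quad\text{whenever }\psi_S(\alpha)\ge\tau.
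$$

The fusion threshold is $\eta+\Delta/2$, and the good sets are $\tau$-separated. We obtain:

- **(F3)** If $\widehat S,\widehat S'$ are near good sets $S,S'$, then they fuse exactly when $S$ and $S'$ lie in the same block.

*Step 1.* Consider the partition of $A_0$ into the sets $A_0\cap R$. By (F3), it produces the true partition of the dates. By symmetry, both true partitions are listed.

*Step 2.* The true pair passes the test, since the rectangles compared inside each $R\times J$ are good and lie in one block. Thus some pair is selected.

Let $G$ be a selected class of individuals. It meets some true class in at least $\kappa^2N\ge\theta N$ individuals. Suppose that it meets two classes $R\ne R'$ in at least $\theta N$ individuals each. Choose $J$ such that $R\times J$ and $R'\times J$ lie in different blocks. Some selected class $H$ satisfies $|H\cap J|\ge\kappa^2T\ge\theta T$. The test compares

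$$
(G\cap R)\times(H\cap J)\qquad\text{and}\qquad(G\cap R')\times(H\cap J),
$$

and these do not fuse by (F3). This is a contradiction.

Thus $G$ has a unique *main* true class, namely the one that it meets in at least $\theta N$ individuals. Let $G^\circ$ be this intersection. Then

$$
|G\setminus G^\circ|\le\frac{\theta N}\kappa\le\frac\theta{\kappa^2}|G|,\qquad
\sum_G|G\setminus G^\circ|\le\frac{\theta N}{\kappa^2}=\frac\Delta{32}\kappa N. \tag{A5}
$$

The last quantity is less than $\kappa N$, so every true class is the main class of some $G$. The same conclusions hold for dates.

*Step 3.* Since $2\theta/\kappa^2\le\Delta/16$, each $G\times H$ is near the good set $G^\circ\times H^\circ$. By (F3), two selected classes are merged exactly when they have the same main class. The merged classes therefore correspond one-to-one to the true classes. By (A5),

$$
|\widehat R\triangle R|\le\frac\Delta{32}|R|,\qquad|\widehat J\triangle J|\le\frac\Delta{32}|J|.
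$$

*Step 4.* Each $\{i\}\times\widehat J$ is near the good set $\{i\}\times J$. By (F3), the individuals are grouped into exactly their true classes, and likewise the dates. The products $R\times J$ are good, so the final joins give $\mathscr B$. ∎

### Appendix A.4. Proof of Theorem 3

Since $\Delta(\tau^*)<0$, we can choose $\alpha$ such that $\tau_0=\max\{\psi_1(\alpha),\psi_2(\alpha)\}$ satisfies $\Delta(\tau_0)\le0$. Let $F_l$ be the law of a clean cell $(z,y)$ in block $l$.

*The one-block model.* Under $F_l$, put

$$
s(z)=\mathrm E[\operatorname{sgn}(y-z^\top\alpha)\mid z].
$$

When $s(z)\ne0$, let $p(z)\ge|s(z)|$ be the conditional probability that $y-z^\top\alpha$ has the sign of $s(z)$. On that event, replace $y$ by $2z^\top\alpha-y$ with probability $|s(z)|/(2p(z))$. Otherwise keep $y$. Call the resulting law $F_l'$.

Under $F'_l$, the residual $y-z^\top\alpha$ has conditional mean sign zero. The cell is changed with probability $\mathrm E|s(z)|/2$, so

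$$
\mathrm{TV}(F_l,F'_l)\le\tau_0/2. \tag{A6}
$$

Draw the cells of $\mathscr B_l$ independently from $F'_l$, for $l=1,2$. This model satisfies (B1) with the single coefficient $\alpha$.

In the symmetric unimodal case with $P=1$, we have $\mathrm{TV}(F_1,F_2)=\mathbb P(|\epsilon|<b/2)=\tau^*$. We may then take $F'_1=F'_2=(F_1+F_2)/2$ instead. This law is symmetric about the midpoint of the two coefficients, and (A6) holds with $\tau_0=\tau^*$.

*Mechanism (R).* The measure $(1-\eta)(F_l\vee F'_l)$ has mass at most $(1-\eta)(1+\tau_0/2)\le1$. Add a nonnegative measure to make it a probability law $U_l$. Both $U_l-(1-\eta)F_l$ and $U_l-(1-\eta)F'_l$ are nonnegative with mass $\eta$. In each model, the adversary draws the outliers independently from the corresponding normalized difference. The two observed panels then have the same law.

*Mechanism (W).* Couple $F_l$ and $F'_l$ so that the two draws differ with probability at most $\tau_0/2$. In either model, the adversary draws the partner of each clean cell under this coupling and substitutes it with probability $1/2$. Both models then produce independent cells with laws $(F_l+F'_l)/2$.

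Cells are altered independently, each with probability at most $\tau_0/4\le\eta$. By Hoeffding's inequality, the budget in (W) is violated with probability at most

$$
3NT^2e^{-8\Lambda}\le1/(NT). \tag{A7}
$$

The adversary makes no changes in that event. The two observed laws are therefore within $2/(NT)$ in total variation.

Under either mechanism the two partitions differ, so the error probabilities sum to at least $1-2/(NT)$. ∎

### Appendix A.5. Proof of Theorem 4

*The partitions.* Put $n=\min(h,m)$. Form $\lfloor N/(2m+1)\rfloor$ disjoint bands of individuals. Each band has $2m+1$ members if $h\le m$, and $m$ members otherwise. Any remaining individuals form one additional block.

Cut each band into $\lfloor T/(3h)\rfloor$ tiles of $3h$ dates, extending the last tile to $T$. This gives $M$ tiles. Tile $j$ has two blocks of its own, called *low* and *high*, and a set $V_j$ of $n$ undecided cells. Dates are counted from the start of the tile.

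- If $h\le m$, the first $h$ dates are low and all dates after $2h$ are high. During the middle $h$ dates, $m$ individuals are low and $m$ are high. The middle cells of the remaining individual form $V_j$.
- If $m<h$, the first $h$ dates are low and all dates after $h+1$ are high. The cells at date $h+1$ form $V_j$.

In model 0, all sets $V_j$ are low. In model $j\in\{1,\dots,M\}$, the set $V_j$ is high and the other undecided sets are low. These $M+1$ partitions are distinct and satisfy (B2).

*The laws for part (a).* Give the two blocks of tile $j$ the values $10j$ and $10j+1$, and give the additional block the value 0. Outside the sets $V_j$, the errors are zero and no cell is altered. On $V_j$, let $y^\circ-10j$ have the following law.

| | $-1$ | $1/2$ | $2$ |
|---|---|---|---|
| low | $1/2$ | $\tau/2$ | $(1-\tau)/2$ |
| high | $(1-\tau)/2$ | $\tau/2$ | $1/2$ |

Assumption (B1) holds. To check (5), first take the two blocks of one tile. One of them has no noise, so all its cells have $\psi_{it}(\alpha)=1$ unless $\alpha$ is its value. At that value, all cells of the other block have $\psi_{it}(\alpha)\ge\tau$.

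For blocks in different tiles, note that all cells of tile $j$ have $\psi_{it}(\alpha)=1$ when $\alpha\notin[10j-1,10j+2]$. These intervals are disjoint. The additional block is covered by taking $j=0$. Thus (5) holds for all pure sets.

We describe the adversary in terms of $y-10j$ on a low set $V_j$. Under (R), it sets the cells of $O$ to 2. Under (W), it moves each value $-1$ to 2 independently with probability $2\eta$. On a high set it does the same with $-1$ and 2 interchanged. By (A7), enforcing the budget in (W) changes each panel law by at most $1/(NT)$ in total variation. We account for this at the end.

Let $U$ and $U'$ be the resulting laws of a low and a high cell. They differ by interchanging the masses at $-1$ and 2. Under $U$, these masses are

$$
\frac{1-\eta}2,\quad\frac{(1-\eta)(1-\tau)}2+\eta\quad\text{under (R)},\qquad
\frac12-\eta,\quad\frac{1-\tau}2+\eta\quad\text{under (W)}.
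$$

In both cases they differ by $\Delta(\tau)/2$, and each is at least $1/4$. Therefore $\chi^2(U'\|U)\le2\Delta(\tau)^2$, and

$$
\big(1+\chi^2(U'\|U)\big)^n\le e^{2n\Delta(\tau)^2}\le\sqrt M. \tag{A8}
$$

*The laws for part (b).* Give the blocks of tile $j$ the values $2jb$ and $(2j+1)b$, and give the additional block the value 0. Use standard normal errors in every cell. Then $1+\chi^2(U'\|U)=e^{b^2}$, so the left side of (A8) is again at most $\sqrt M$.

*The testing bound.* Let $\mathbb P_j$ be the law of the panel in model $j$, and put $\overline{\mathbb P}=M^{-1}\sum_{j=1}^M\mathbb P_j$. Under $\mathbb P_0$, the likelihood ratios $d\mathbb P_j/d\mathbb P_0$ are independent with mean one. Hence

$$
\chi^2(\overline{\mathbb P}\|\mathbb P_0)=\frac{(1+\chi^2(U'\|U))^n-1}M\le M^{-1/2},
$$

and so $\mathrm{TV}(\overline{\mathbb P},\mathbb P_0)\le\frac12M^{-1/4}$.

Consider the event that an estimator returns the partition of model 0. After the budget correction, its error probability in model 0 and its average error probability in the other models sum to at least

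$$
1-\frac1{2M^{1/4}}-\frac2{NT}.
$$

One of these two terms is at least half of this quantity. ∎

## References

1. Ma, S.; Huang, J. A concave pairwise fusion approach to subgroup analysis. *J. Am. Stat. Assoc.* **2017**, *112*, 410–423.
2. Wang, W.; Yan, X.; Ren, Y.; Xiao, Z. Bi-integrative analysis of two-dimensional heterogeneous panel data model. *arXiv* **2021**, arXiv:2110.10480.
3. Cui, W.; Li, Y. Bicluster analysis of heterogeneous panel data via M-estimation. *Mathematics* **2023**, *11*, 2333.
4. Okui, R.; Wang, W. Heterogeneous structural breaks in panel data models. *J. Econom.* **2021**, *220*, 447–473.
5. Lumsdaine, R.L.; Okui, R.; Wang, W. Estimation of panel group structure models with structural breaks in group memberships and coefficients. *J. Econom.* **2023**, *233*, 45–65.
6. Wang, Y.; Phillips, P.C.B.; Su, L. Panel data models with time-varying latent group structures. *arXiv* **2023**, arXiv:2307.15863.
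7. Zhang, Y.; Wang, H.J.; Zhu, Z. Robust subgroup identification. *Stat. Sin.* **2019**, *29*, 1873–1889.
8. Xiao, D.; Ke, Y.; Li, R. Homogeneity structure learning in large-scale panel data with heavy-tailed errors. *J. Mach. Learn. Res.* **2021**, *22*(13), 1–42.
9. Stokell, B.G.; Shah, R.D.; Tibshirani, R.J. Modelling high-dimensional categorical data using nonconvex fusion penalties. *arXiv* **2020**, arXiv:2002.12606.
10. Li, M.; Yu, Y. Adversarially robust change point detection. *arXiv* **2021**, arXiv:2105.10417.
11. Tang, E.Y.N.; Chen, Y.; Li, M.; Yu, Y. Online change point detection under heavy-tailedness and contamination. *arXiv* **2026**, arXiv:2606.09737.
12. Rousseeuw, P.J.; Hubert, M. Regression depth. *J. Am. Stat. Assoc.* **1999**, *94*, 388–402.
13. Gao, C. Robust regression via multivariate regression depth. *Bernoulli* **2020**, *26*, 1139–1170.
14. Frick, K.; Munk, A.; Sieling, H. Multiscale change point inference. *J. R. Stat. Soc. Ser. B* **2014**, *76*, 495–580.
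15. Fryzlewicz, P. Robust Narrowest Significance Pursuit: Inference for multiple change-points in the median. *arXiv* **2021**, arXiv:2109.02487.
16. Bai, J. Common breaks in means and variances for panel data. *J. Econom.* **2010**, *157*, 78–92.
17. Arora, S.; Karger, D.; Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* **1999**, *58*, 193–210.
18. Zhou, Z.; Amini, A.A. Optimal bipartite network clustering. *arXiv* **2018**, arXiv:1803.06031.
19. Chen, M.; Gao, C.; Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Stat.* **2018**, *46*, 1932–1960.
20. Huber, P.J. Robust estimation of a location parameter. *Ann. Math. Stat.* **1964**, *35*, 73–101.
21. Edelsbrunner, H.; O'Rourke, J.; Seidel, R. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* **1986**, *15*, 341–363.
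22. Boucheron, S.; Bousquet, O.; Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **2005**, *9*, 323–375.
23. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
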